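# ROUTING BETWEEN BOUNDARY INTERVALS OF A PLANAR GRAPH

Claude

*Autonomous unpublished manuscript*

**Abstract**

Frank, Shepherd, Tandon and Végh characterized the solvable node-capacitated multicommodity flow problems on a ring. Their problem is an edge-capacitated one in which each terminal is a pair of neighbouring nodes and a path may start at either. We ask what happens when the ring is replaced by any planar graph drawn in a disc, and the terminals are pairwise disjoint intervals of boundary nodes. We prove that a flow exists if and only if an inequality holds for every closed polygon of cuts that visits each gap between boundary nodes at most twice. With integer data, a solvable problem has a quarter-integral solution. It need not have a half-integral one, but it does if the total capacity at each inner node is even. The ring theorem is a special case.

For integer data, a strongly polynomial algorithm finds either a violated polygon or such a flow, together with an integer flow exceeding each capacity by at most one. Deciding whether this excess can be avoided is NP-complete, even if all inner nodes are even and each terminal has at most two nodes.

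## 1 Introduction

Let $G=(V,E)$ be an undirected **supply** graph with capacities $g:E\to\mathbf R_+$, drawn without crossings in a closed disc. The drawing meets the bounding circle exactly in the **boundary nodes** $v_1,\dots,v_n$, numbered clockwise and modulo $n$. The other nodes are **inner**. An **interval** is a non-empty set of consecutive boundary nodes, not containing all of them.

We are given pairwise disjoint intervals, called **terminals**, a **demand** graph with edge set $F$ whose nodes are the terminals, and demands $h:F\to\mathbf R_+$. A path serves the demand edge $f=ST$ if one of its ends is in $S$ and the other is in $T$. A **solution** assigns non-negative values to paths so that those serving $f$ have total value $h(f)$ and those using an edge $e$ have total value at most $g(e)$. It is **$1/k$-integral** if all values are multiples of $1/k$, and a **routing** if they are integers. We call $g$ **inner Eulerian** if it is integer-valued and the capacities at each inner node have an even sum.

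This model contains the node-capacitated ring of Frank, Shepherd, Tandon and Végh [3]. There, a node capacity $c(v)$ limits the flow passing through $v$, but not the flow ending at $v$. Replace each node $v$ by an edge of capacity $c(v)$ whose two ends form a terminal, and give the old edges large capacities. The model also covers a terminal that has many links to a planar network but may not relay traffic: split it into one leaf per link.

It is proved in [3] that, on a ring, solvability is decided by node weights $0$, $1$ and $2$, and that integer data yield half-integral solutions. Does such a result depend on the supply graph being a ring, or only on the terminals being intervals? In other words, *what becomes of the Okamura–Seymour theorem when the ends of the paths may slide along the boundary?*

Theorem 3.1 answers this for every supply graph in a disc. The obstructions are closed polygons of cuts, and the least denominator that works for all integer data is $4$. Both the disjointness of the terminals and the restricted form of the node capacities matter: without them, denominators are unbounded (Proposition 3.3). Section 5 shows that routings exist with an excess of one, and that avoiding the excess is NP-complete even for inner Eulerian capacities.

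For one-node terminals the problem was solved by Okamura and Seymour [8]. The routing problem for such terminals was solved by Frank [1] in the inner Eulerian case, and is NP-complete in general [13]. Frank, Király and Kotnyek [2] gave a strongly polynomial routing algorithm for node-capacitated rings. For arbitrary node capacities and terminals on one face, Lee, Mendel and Moharrami [6] proved a flow-cut theorem that loses a constant factor. Hirai's half-integrality theorem [4] concerns maximizing a node-capacitated flow rather than meeting given demands. The recent half-integral class of Poremba and Shepherd [9] has one-node terminals and is governed by single cuts.

Closed curves also appear as obstructions in Schrijver's homotopic circulation theorem [10]. If two copies of our disc are glued along the terminals, our paths become closed curves of prescribed homotopy, so that theorem suggests a criterion with polygons of unrestricted length. It is a fractional statement, however, and bounds neither the number of visits nor the denominators. We do not use it. Our proof follows the plan of [3], which obtains the data for the Okamura–Seymour theorem from a potential in an auxiliary digraph. The main new step, Lemma 4.5, is not needed for rings.

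We end this section with notation. For an edge function $g$ and a node set $X$, let $d_g(X)$ be the total value of the edges with exactly one end in $X$. Put $\gamma^+=\max(\gamma,0)$. The open arc between $v_i$ and $v_{i+1}$ is **gap** $i$. For $i\le j\le i+n$, let $V(i,j)=\{v_{i+1},\dots,v_j\}$, and define
$$\kappa(i,j)=\min\{d_g(X): \text{the boundary nodes in } X \text{ are those of } V(i,j)\}.$$
By complementation, $\kappa$ is a symmetric function of two gaps, and $\kappa(i,i)=0$.

After adding one-node terminals without demands, we may assume that every boundary node is in a terminal. The gaps $a+1,\dots,b-1$ are **inside** the terminal $V(a,b)$. A gap inside no terminal is a **post**. For posts $a,b$, let $L(a,b)$ be the total demand between the terminals in $V(a,b)$ and the other terminals. The words *before* and *after* refer to the clockwise direction.

## 2 The cut criterion for one-node terminals

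We need the following standard inequality.

**Proposition 2.1** *If $i\le j\le k\le l\le i+n$, then*
$$\kappa(i,k)+\kappa(j,l)\ \ge\ \kappa(j,k)+\kappa(i,l). \tag{1}$$
*If the four gaps are posts, the same holds for $L$.*

**Proof.** The intersection and the union of $V(i,k)$ and $V(j,l)$ are $V(j,k)$ and $V(i,l)$. Apply the submodularity of $d_g$ to two minimizing sets. For $L$, use the submodularity of $d_h$. •

Here is the capacitated form of the theorem of [8]; see also [12, Chapter 74].

**THEOREM 2.2 (Okamura and Seymour)** *Suppose that every terminal is a single node. A solution exists if and only if*
$$d_h(V(i,j))\le\kappa(i,j)\quad\text{for all gaps } i,j. \tag{2}$$
*If (2) holds and $g,h$ are integer-valued, there is a half-integral solution. If, moreover, $d_g(v)+d_h(v)$ is even at every node, there is a routing.*

The theorem is usually stated with all cuts. To obtain this form, make $G$ connected by edges of capacity zero. Only cuts with two connected sides then need to be checked, and by planarity each side meets the boundary in a set $V(i,j)$.

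In examples we allow two terminals to share a node $v$, provided that $v$ is the first or last node of each. Disjointness is easily restored. If a terminal of at least two nodes ends (or begins) at $v$, insert a boundary node just before (or after) $v$, and let it replace $v$ in that terminal. Join it to $v$ by an edge whose capacity is the total demand. This changes neither the inner nodes nor the existence of a $1/k$-integral solution.

For interval terminals, single cuts no longer decide solvability, as the hexagon in [3] shows. Half-integrality, which survives on rings, fails too.

**Proposition 2.3** *There is an instance with integer data that has a quarter-integral solution but no half-integral one.*

**Proof.** Take two paths $a_1a_2a_3a_4$ and $b_1b_2b_3b_4$, and add the edges $a_1b_1$, $a_2b_2$, $a_4b_4$, $b_2p$ and $a_3q$. All eleven edges have capacity one. The boundary nodes are $a_1,b_1,p,b_4,a_4,q$, in this order. The table gives three unit demands and a solution.

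| Demand | Paths of value $1/2$ | Paths of value $1/4$ |
|---|---|---|
| $\{q,a_1\}$ to $\{p,b_4\}$ | $a_1b_1b_2p$, $\ qa_3a_4b_4$ | none |
| $\{b_1,p\}$ to $\{a_4,q\}$ | none | $b_1a_1a_2a_3q$, $\ b_1b_2b_3b_4a_4$, $\ pb_2a_2a_3q$, $\ pb_2a_2a_3a_4$ |
| $\{a_1\}$ to $\{b_4\}$ | $a_1a_2b_2b_3b_4$ | $a_1b_1b_2b_3b_4$, $\ a_1a_2a_3a_4b_4$ |

The three pairs of terminals are at distances $3,4,4$, which add up to $11$. So every solution saturates every edge and uses only shortest paths.

Thus the first demand sends some amount $\xi$ from $a_1$ to $p$, and the rest from $q$ to $b_4$. Since $b_2p$ is saturated, the second demand sends $1-\xi$ from $p$ and $\xi$ from $b_1$. Each path starting in $X=\{a_1,b_1\}$ uses exactly one of the two edges leaving $X$. No other shortest path enters $X$, because $a_2b_2$ is an edge. Hence $2\xi+1=2$.

The paths ending at $a_1$ therefore have total value $3/2$. The two edges at $a_1$ carry $2$ together, so the paths through $a_1$ have total value $1/4$. •

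## 3 The polygon criterion and the main result

A **polygon** is a cyclic sequence $\Pi=(i_1,\dots,i_r)$ of gaps. Its **sides** are the pairs $i_ki_{k+1}$, and its **capacity** is $\kappa(\Pi)=\sum_k\kappa(i_k,i_{k+1})$. One may picture a closed curve that crosses the disc repeatedly and rebounds from the circle.

For boundary nodes $s,t$, let $\sigma_{st}(i,j)$ be $1$ if exactly one of them is in $V(i,j)$, and $0$ otherwise. For a demand edge $f=ST$, define
$$\operatorname{cr}(f,\Pi)=\min_{s\in S,\ t\in T}\ \sum_k\sigma_{st}(i_k,i_{k+1}).$$
The **polygon inequality** is
$$\sum_{f\in F}h(f)\operatorname{cr}(f,\Pi)\le\kappa(\Pi). \tag{3}$$

This inequality is necessary. Choose a minimum cut for each side, and let $y(e)$ count the chosen cuts containing $e$. Then $\sum_e y(e)g(e)=\kappa(\Pi)$, while every path serving $f$ has $y$-length at least $\operatorname{cr}(f,\Pi)$.

The **polygon criterion** requires (3) for every polygon in which no gap occurs more than twice.

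**THEOREM 3.1** *Let $G$ be drawn in a disc, and let the terminals be pairwise disjoint intervals.*

(A) *A solution exists if and only if the polygon criterion holds.*

(B) *If the criterion holds and $g,h$ are integer-valued, there is a quarter-integral solution.*

(C) *If, in addition, $g$ is inner Eulerian, there is a half-integral solution.*

By Proposition 2.3, the denominator in (B) is best possible. For one-node terminals, (3) is the sum of the inequalities (2) over the sides, so the criterion is that of Okamura and Seymour.

Next consider a node-capacitated ring, transformed as in the introduction. There are no inner nodes, so (C) applies. The gaps correspond to the edges. Take a polygon violating the criterion and delete consecutive repetitions of a gap. It does not visit the edges of large capacity. Let $y(v)\in\{0,1,2\}$ count its visits to the edge replacing $v$. Its capacity is then $2\sum_v y(v)c(v)$.

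A side separating $s$ from $t$ has an end on each of the two $s$–$t$ paths. Hence $\operatorname{cr}(f,\Pi)$ is at most twice the least $y$-weight of the internal nodes of a path serving $f$ in the original ring. So $y$ is a violated double-cut in the sense of [3], and we recover the main theorem of that paper. Since weights $0$ and $1$ do not suffice there, "twice" cannot be replaced by "once".

More generally, we obtain the following result on node capacities.

**Corollary 3.2** *Let a plane graph have integer edge capacities, integer demands between nodes of its outer face, and node capacities $c(v)\in\mathbf Z_+\cup\{\infty\}$. Suppose that $c(v)\in\{0,\infty\}$ whenever $v$ has degree at least three. If the problem is solvable, it has a quarter-integral solution.*

**Proof.** Draw the graph in a disc with the ends of the demands on the circle. Split each node of capacity zero into leaves. Replace each remaining node of degree two and finite capacity $c(v)$ by an edge of capacity $c(v)$. The nodes replacing an end of a demand form an interval, which we take as its terminal. Apply (B). •

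Neither the degree condition here nor the disjointness in Theorem 3.1 can be dropped. We show this by chaining copies of the hexagon of [3].

**Proposition 3.3** *For every $k\ge1$, each of the following classes contains a solvable instance with integer data that has a $1/N$-integral solution only if $2^k$ divides $N$:*

(i) *node-capacitated outerplanar graphs of maximum degree three;*

(ii) *edge-capacitated rings whose terminals are intervals that may overlap.*

**Proof.** A *gadget* on three resources $(p,q,q')$, where $q'$ has capacity one, consists of two unit demands. The first may use $p$, or both $q$ and $q'$. The second may use $q$ or $q'$. If the gadget puts $1-t$ on $p$, it puts $2t+1$ on $q$ and $q'$ together. So it puts at least $2t$ on $q$, and exactly $2t$ is attainable.

Take the gadgets $(a_{i-1},a_i,a_i')$ and $(b_{i-1},b_i,b_i')$ for $1\le i\le k$, with $a_0=b_0$. Give $b_1,\dots,b_{k-1}$ capacity two and all other resources capacity one. Let the $i$-th gadgets put $1-t_i$ on $a_{i-1}$ and $s_i$ on $b_{i-1}$. The capacities can be respected exactly when
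$$2t_i\le t_{i+1}\ \text{ and }\ s_{i+1}\le2s_i\quad(i<k),\qquad t_k\le\tfrac12\le s_k,\qquad s_1\le t_1.$$
The only solution is $s_i=t_i=2^{i-1-k}$.

For (i), realize a gadget as a hexagon $w_1\dots w_6$ with $(w_1,w_3,w_5)=(p,q,q')$ and demands $w_2w_6$ and $w_1w_4$. The other nodes have large capacities. Identify the edge $w_1w_6$ of each hexagon with the edge $w_3w_4$ of its predecessor, and identify the edges $w_1w_6$ of the first hexagons of the two chains. A path leaving its own hexagon can be shortcut along a shared edge, so no useful new paths arise.

For (ii), make the resources the edges of a ring, with $q$ next to $q'$ for every gadget. The two options of a demand are edge-disjoint subpaths. Deleting their edges and internal nodes leaves two intervals, which serve as its terminals. •

## 4 The proof

We shall fix the ends of all paths so that (2) holds. The unknowns count the ends placed on each side of each gap. When the ends are suitably ordered, (2) follows from inequalities with two unknowns each (Lemma 4.2). An auxiliary digraph yields either an integer solution of these inequalities (Lemma 4.3) or a violated polygon (Lemma 4.4). The solution may, however, place a negative number of ends on some node. Lemma 4.5 removes this defect without losing integrality.

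**Claim 4.1** *It suffices to prove (C).*

**Proof.** Part (B) is (C) applied to $2g$ and $2h$. Scaling then gives (A) for rational data. The criterion survives increasing $g$ and decreasing $h$, so rational approximation and compactness give (A) in general. •

Assume from now on that $g$ is inner Eulerian and $h$ is integer-valued. For each gap $i$, introduce two **symbols** $i^-$ and $i^+$, each the **mate** of the other. The mate of $u$ is written $\bar u$.

Every symbol $u$ has a post $p(u)$. If $i$ is inside the terminal $V(a,b)$, then $p(i^-)=a$ and $p(i^+)=b$. If $i$ is a post, then $p(i^-)=p(i^+)=i$. *As an argument of $\kappa$, a symbol stands for its gap. As an argument of $L$, it stands for its post.* Put $d(u)=L(u,\bar u)$. This is the total demand $d_h(T)$ if the gap of $u$ is inside $T$, and zero if the gap is a post.

Consider the system
$$z(u)+z(\bar u)=d(u)\quad\text{for all } u, \tag{4}$$
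$$z(u)+z(w)\ge L(u,w)-\kappa(u,w)\quad\text{for all } u,w, \tag{5}$$
$$z(i^-)\le z(j^-)\quad\text{if } i \text{ is before } j \text{ inside one terminal}. \tag{6}$$
Taking $w=u$ in (5) gives $z\ge0$. We think of $z(i^-)$ and $z(i^+)$ as the numbers of ends in the terminal that lie before and after gap $i$.

**Lemma 4.2** *Suppose that (4), (5), (6) have an integer solution. Then each demand edge $f=ST$ can be replaced by $h(f)$ unit demands, each between a node of $S$ and a node of $T$, so that (2) holds.*

**Proof.** Split each $f$ into $h(f)$ units. For a terminal $T$, go counterclockwise round the circle from $T$, and list the units of $T$ as their other terminals are met. List the units of one demand edge in opposite orders at its two terminals.

Give consecutive segments of the list of $T$ to the nodes of $T$, taken clockwise, so that exactly $z(i^-)$ units lie before each gap $i$ inside $T$. This is possible by (6), since $0\le z(i^-)\le d_h(T)$.

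If $i$ is before $j$ inside $T$, the number of units leaving $V(i,j)$ is $d_h(T)-z(i^-)-z(j^+)$. By (5), this is at most $\kappa(i,j)$.

Now let $i$ be inside $T$ and $j$ inside another terminal $S$, where a post is regarded as being inside an empty terminal. Let $X$ and $Y$ be the two groups of remaining terminals, so that the clockwise order is $T,X,S,Y$. Write $h(\cdot,\cdot)$ for the demand between two groups.

The list of $T$ contains the units going to $Y$, $S$, $X$, in this order. The list of $S$, read backwards, contains those going to $Y$, $T$, $X$. The first $z(i^-)$ ends of the former and the first $z(j^+)$ ends of the latter lie outside $V(i,j)$. Put
$$m=h(S,T),\qquad P=z(i^-)-h(T,Y),\qquad Q=z(j^+)-h(S,Y),$$
and let $P',Q'$ be the points of $[0,m]$ nearest to $P,Q$. The number of units leaving $V(i,j)$ is
$$h(X,Y)+(-P)^++(-Q)^++(P-m)^++(Q-m)^++|P'-Q'|.$$
The terms after $h(X,Y)$ add up to $-P-Q$ if $P,Q\le0$, to $P+Q-2m$ if $P,Q\ge m$, and to $|P-Q|$ otherwise.

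On the other hand, by (4), the quantity $L(u,w)-z(u)-z(w)-h(X,Y)$ equals
$$-P-Q,\qquad P+Q-2m,\qquad P-Q,\qquad Q-P$$
for $(u,w)=(i^-,j^+),\ (i^+,j^-),\ (i^+,j^+),\ (i^-,j^-)$, respectively. In every case, (5) bounds the number of units by $\kappa(i,j)$. •

Let $D$ be the complete digraph on the $2n$ symbols, with costs
$$\omega(uw)=\kappa(u,w)+d(u)-L(\bar u,w). \tag{7}$$
We include loops, whose cost is zero.

**Lemma 4.3** *If $D$ has no negative circuit, then (4) and (5) have an integer solution.*

**Proof.** Fix a post $a$. The parity of a cut is that of the degree sum on one side, and inner nodes have even degree. Hence, modulo $2$,
$$\kappa(u,w)\equiv\kappa(a,u)+\kappa(a,w),\qquad L(u,w)\equiv L(a,u)+L(a,w).$$
With $\rho(u)=\kappa(a,u)+L(a,u)$, it follows that $\omega(uw)\equiv\rho(u)+\rho(w)$ and $d(u)\equiv\rho(u)+\rho(\bar u)$.

The costs $\omega(uw)-\rho(u)+\rho(w)$ are even and have no negative circuit, so shortest paths give an even potential for them. Adding $\rho$ to it, we obtain $\pi\equiv\rho\pmod 2$ with $\pi(u)-\pi(w)\le\omega(uw)$ for all $u,w$. Define
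$$z(u)=\tfrac12\bigl(d(u)+\pi(u)-\pi(\bar u)\bigr).$$
Then $z$ is integer-valued and satisfies (4). Adding the potential inequalities of the edges $\bar uw$ and $\bar wu$ gives (5). •

**Lemma 4.4** *If $D$ has a negative circuit, then the polygon criterion fails.*

**Proof.** Let $u_1,\dots,u_r$ be the circuit, and let $i_k$ be the gap of $u_k$. The symbols are distinct, so no gap occurs more than twice in $\Pi=(i_1,\dots,i_r)$. Negativity says that
$$\kappa(\Pi)<\sum_k\bigl(L(\bar u_k,u_{k+1})-L(u_k,\bar u_k)\bigr). \tag{8}$$

For $f\in F$, choose $s,t$ attaining $\operatorname{cr}(f,\Pi)$. Write $\sigma=\sigma_{st}$, $a_k=p(u_k)$ and $b_k=p(\bar u_k)$. The coefficient of $h(f)$ on the right of (8) is $\sum_k(\sigma(b_k,a_{k+1})-\sigma(a_k,b_k))$.

The nodes $s,t$ divide the gaps into two classes, and $\sigma$ records whether two gaps are in different classes. Therefore
$$\sigma(b_k,a_{k+1})\le\sigma(b_k,i_k)+\sigma(i_k,i_{k+1})+\sigma(i_{k+1},a_{k+1}).$$
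No terminal contains both $s$ and $t$, so $\sigma(a_k,i_k)+\sigma(i_k,b_k)=\sigma(a_k,b_k)$. Summing over $k$ shows that the coefficient is at most $\operatorname{cr}(f,\Pi)$. Thus $\Pi$ violates (3). •

**Lemma 4.5** *If (4) and (5) have an integer solution, then so do (4), (5) and (6).*

**Proof.** Suppose first that $\kappa(i,l)=0$, where $i$ is before $l$ inside one terminal. By (1), $\kappa(k,j)\ge\kappa(i,j)$ whenever $k$ is one of $i+1,\dots,l$ and $j$ is not. We may therefore drop the gaps $i+1,\dots,l$ from the system, and afterwards give them the values found for $i$. So assume that $\kappa$ is positive on any two distinct remaining gaps inside one terminal.

A **pair** is a set $\{i^-,j^+\}$ with $i$ before $j$ inside a terminal $T$. Its **excess** is
$$z(i^-)+z(j^+)-d_h(T)=z(i^-)-z(j^-).$$
Choose an integer solution of (4), (5) minimizing the sum of the positive excesses. Suppose, for a contradiction, that the largest excess $\eta$ is positive. Call a pair of excess $\eta$ **critical**.

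For a member $u'$ of a critical pair, let $Z(u')$ be the set of all $u$ such that $\{u,u'\}$ is critical. Every such $u$ has the same terminal and sign as $\bar u'$, and
$$z(u)=z(\bar u')+\eta\ge1. \tag{9}$$

To **lower** $Z(u')$ is to decrease $z$ by one on this set and increase it by one on the mates. This preserves (4) and $z\ge0$. It also decreases the sum of the positive excesses. Indeed, if $u'=j^+$, we decrease $z(i^-)$ at exactly those gaps $i$ before $j$ where it is largest. No positive excess appears or grows, and at least one falls. The other sign is symmetric. So it remains to find a lowering that preserves (5).

Call $w$ an **obstacle** to $u$ if $w\ne\bar u$ and (5) holds with equality for $u,w$. For two members of $Z(u')$, the right side of (5) is at most zero. Hence, if no member of $Z(u')$ has an obstacle, we may lower $Z(u')$. Otherwise take a member $u$ with an obstacle and apply the same reasoning to $Z(u)$. We are left with a critical pair both of whose members have obstacles.

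**Claim 4.6** *Let $\{u,u'\}$ be a critical pair in a terminal $T$, with obstacles $w$ and $w'$ respectively. Then $\{\bar w,\bar w'\}$ is a critical pair in a terminal $S\ne T$, with obstacles $\bar u$ and $\bar u'$ respectively. Moreover, $\kappa(u,w)$ and $\kappa(u',w')$ both equal the least value of $\kappa$ between a gap inside $T$ and a gap inside $S$.*

**Proof.** Let $T=V(a,b)$. By symmetry, let $u=i^-$ and $u'=(i')^+$, and let $j,j'$ be the gaps of $w,w'$. The two equalities in (5) add up to
$$d_h(T)+\eta+z(w)+z(w')=L(a,w)+L(b,w')-\kappa(i,j)-\kappa(i',j'). \tag{10}$$
We have $z(\bar u)+z(\bar u')=d_h(T)-\eta$. Adding (5) for $\bar u',w$ and for $\bar u,w'$, and comparing with (10), gives
$$\kappa(i',j)+\kappa(i,j')>\kappa(i,j)+\kappa(i',j'). \tag{11}$$
Using $\bar u,w$ and $\bar u',w'$ instead gives
$$L(a,w)+L(b,w')>L(b,w)+L(a,w'). \tag{12}$$

Suppose that $j$ is inside $T$. Since $z(u)>0$, we have $w=j^+$ with $j\ne i$. Equality in (5) then reads $z(j^-)=z(i^-)+\kappa(i,j)>z(i^-)$. By the maximality of $\eta$, the gap $j$ is after $i'$ in $T$. Symmetrically, if $j'$ is inside $T$, then it is before $i$.

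In all cases, then, $j$ and $j'$ lie on the open clockwise arc from $i'$ to $i$. By (1) and (11), $j'$ is strictly before $j$ on this arc. Together with the preceding paragraph, this shows that neither is inside $T$. So both gaps, and both posts $p(w),p(w')$, lie on the closed clockwise arc from $b$ to $a$.

By (12) and Proposition 2.1 for $L$, the post $p(w)$ is strictly before $p(w')$ on that arc. The gaps and their posts thus occur in opposite orders. This is possible only if $j'$ and $j$ are inside one terminal $S$, with $w=j^-$ and $w'=(j')^+$. In particular, $\{\bar w,\bar w'\}$ is a pair. Let $\eta'\le\eta$ be its excess.

Put
$$\lambda=\tfrac12\bigl(L(a,w)+L(b,w')-d_h(T)-d_h(S)\bigr).$$
For any $k$ inside $T$ and $l$ inside $S$, adding (5) for $k^-,l^-$ and for $k^+,l^+$ gives $\kappa(k,l)\ge\lambda$. If $\kappa(k,l)=\lambda$, both inequalities are tight.

Since $z(w)+z(w')=d_h(S)-\eta'$, equation (10) becomes
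$$\eta'-\eta=\kappa(i,j)+\kappa(i',j')-2\lambda\ge0.$$
Hence $\eta'=\eta$ and $\kappa(i,j)=\kappa(i',j')=\lambda$, and all assertions follow. •

Fix $u,u',w,w'$ as in the claim. Lower the two sets $Z(u')$ and $Z(\bar w')$, which belong to different terminals, and let $Z$ be their union. We check (5) for two symbols $s,t$. We may assume that $s\in Z$ and $\bar t\notin Z$, since otherwise, up to exchanging $s$ and $t$, the left side does not decrease.

Suppose that $t\notin Z$. The left side falls by one, so it suffices to show that $t$ was not an obstacle to $s$. Assume that it was. If $s\in Z(u')$, apply the claim to $\{s,u'\}$ with obstacles $t,w'$. It gives $\bar t\in Z(\bar w')$. If $s\in Z(\bar w')$, apply it to $\{s,\bar w'\}$ with obstacles $t,\bar u'$. It gives $\bar t\in Z(u')$. Both conclusions contradict $\bar t\notin Z$.

Suppose that $t\in Z$. Two members of the same set were dealt with above, so let $s\in Z(u')$ and $t\in Z(\bar w')$. Then $s$ has the post of $\bar u'$, and $t$ has the post of $w'$. By (9), (5) and the last assertion of the claim, their new values add up to at least
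$$z(\bar u')+z(w')\ \ge\ L(s,t)-\kappa(u',w')\ \ge\ L(s,t)-\kappa(s,t).$$
Thus (5) is preserved, contrary to the choice of $z$. •

Now suppose that the polygon criterion holds. By Lemma 4.4, $D$ has no negative circuit. Lemmas 4.3 and 4.5 give an integer solution of (4), (5), (6). Lemma 4.2 turns it into integer demands between single nodes that satisfy (2), and Theorem 2.2 gives a half-integral solution. This proves (C), and with it Theorem 3.1. • •

## 5 Routings and algorithmic aspects

The rounding theorem of [3] extends with the same excess, and without a parity assumption.

**THEOREM 5.1** *If $g,h$ are integer-valued and the polygon criterion holds, there is a routing for the capacities $g+1$.*

**Proof.** Apply Section 4 to $2g$ and $2h$. Lemma 4.2 places $2h(f)$ units for each $f$ so that at most $2\kappa(i,j)$ units leave $V(i,j)$. Since this placement is solvable, the ends of each unit lie in one component of $G$.

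Group the units of each demand edge into couples that are consecutive in both lists, and keep one unit of each couple. Call the resulting demands $h'$. A gap splits at most one list, and in only one place, so it splits at most one couple. If neither $i$ nor $j$ splits a couple, then both or neither of its units leave $V(i,j)$. Hence
$$d_{h'}(V(i,j))\le\kappa(i,j)+1.$$

Each component of $G$ has an even number of nodes at which $d_g+d_{h'}$ is odd. Choose $J\subseteq E$ having odd degree at exactly these nodes, and obtain $g'$ by adding one to $g$ on $J$. For a set $X$ meeting the boundary in $V(i,j)$, the number $d_{g'}(X)-d_{h'}(X)$ is even and at least $-1$. It is therefore non-negative, and Theorem 2.2 gives a routing for $g'$. •

For integer data, the flows of Theorems 3.1 and 5.1, or else a violated polygon, can be found in strongly polynomial time. We compute $\kappa$ by minimum cuts and search $D$ for a negative circuit. If there is none, we solve (4), (5), (6) in integers by Fourier–Motzkin elimination, as in [11].

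Each inequality has at most two unknowns, with coefficients $\pm1$, provided that $\pm2z(u)\le\beta$ is always replaced by $\pm z(u)\le\lfloor\beta/2\rfloor$. Elimination preserves this form and is exact over the integers. If only the strongest inequality with each left side is kept, it takes $O(n^3)$ steps. Units with the same ends are then handled in bulk. Finally, we call a strongly polynomial algorithm for Theorem 2.2; see [7] and [12, Chapter 74].

Routing without excess is tractable for inner Eulerian capacities with one-node terminals [1], and for node-capacitated rings [2]. The natural common generalization is hard. Our reduction uses the device of completing the demands to an Eulerian instance, as in [1], and the representation of boundary metrics by chords, as in [5].

**THEOREM 5.2** *Deciding whether a routing exists is strongly NP-complete, even if $g$ is inner Eulerian and every terminal has at most two nodes.*

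**Proof.** An integer flow for each demand edge is a certificate. We reduce from 3-SAT, where no clause contains complementary literals.

*The instance.* For each clause, create a block of twelve consecutive gaps
$$r,\ o_1,\ l_1,\ o_2,\ e_1,\ o_3,\ l_2,\ o_4,\ e_2,\ o_5,\ l_3,\ o_6,$$
where $l_1,l_2,l_3$ represent its literals. Add one more $r$-gap after the last block. Let $v_n$ be the node between the last and the first $r$-gap, so that the gaps are $0,\dots,n-1$ in the order described.

Define a symmetric function $\alpha$ on the gaps, with $\alpha(i,i)=0$, as follows.

- It is $0$ on any two $r$-gaps, and on $o_2o_3$, $o_4o_5$ and $o_1e_1$ in each block.
- It is $2$ on $e_1e_2$ and $e_2o_6$ in each block, and on any two $l$-gaps with complementary literals.
- Elsewhere it is $7$ if exactly one of the two gaps is an $r$- or $l$-gap, and $6$ otherwise.

The two nodes next to an $e$-gap form a terminal, which has demand $2$ to $\{v_n\}$. Let $q$ assign $0$, $1$ or $2$ to each $e$-gap, and $0$ to the other gaps. Let $h_q$ be the node-to-node demands obtained by starting $q(e)$ of the two units just after gap $e$, and the rest just before it. For $0\le i<j<n$,
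$$d_{h_q}(V(i,j))=d_{h_0}(V(i,j))+q(i)-q(j).$$

For distinct boundary nodes, put
$$\mu(v_av_b)=h_0(v_av_b)+\tfrac12\bigl(\alpha(a,b)+\alpha(a-1,b-1)-\alpha(a-1,b)-\alpha(a,b-1)\bigr).$$
This is an integer, because $\alpha$ is odd exactly on the pairs with one $r$- or $l$-gap. By telescoping, $d_\mu(V(i,j))=d_{h_0}(V(i,j))+\alpha(i,j)$.

Where $\mu$ is negative, add a demand $-\mu(v_av_b)$ between $\{v_a\}$ and $\{v_b\}$. Where it is positive, draw a straight chord of capacity $\mu(v_av_b)$. Make every crossing point an inner node. The result is inner Eulerian, and all capacities and demands are bounded by a constant. Terminals sharing a node are separated as in Section 2.

The chords are edge-disjoint paths, so $\kappa(i,j)\ge d_{\mu^+}(V(i,j))$. The cut along a straight line from gap $i$ to gap $j$ that avoids all nodes gives equality.

*A reformulation.* For a multigraph $M$ on the boundary nodes, write $d_M(i,j)=d_M(V(i,j))$. A routing exists if and only if there are $q$ and $M$ such that
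$$\alpha(i,j)-d_M(i,j)-q(i)+q(j)\ \text{ is even and non-negative for } 0\le i<j<n. \tag{13}$$
Indeed, given (13), the demands $h_q+(-\mu)^++M$ satisfy the cut and parity conditions of Theorem 2.2.

Conversely, a routing determines $q$. Its unused capacity is even at the inner nodes, so it decomposes into circuits and paths between boundary nodes. Let $M$ join the ends of these paths. Counting along the straight cuts gives (13).

*From (13) to a satisfying assignment.* Say that an edge $v_av_b$ of $M$, with $1\le a<b\le n$, *covers* the gaps $a,\dots,b-1$. Let $\tau(i)$ count the edges covering $i$. Then $d_M(i,j)$ counts the edges covering exactly one of $i,j$. If a gap with $\tau=0$ lies between them, then $d_M(i,j)=\tau(i)+\tau(j)$.

By (13) with $i=0$, the function $\tau$ is zero on $r$-gaps, odd on $o$-gaps and even on $l$-gaps. Since $d_M(o_2,o_3)=d_M(o_4,o_5)=0$, both $e$-gaps of each block are covered. Condition (13) also gives
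$$d_M(o_1,e_1)\le q(e_1),\qquad d_M(e_1,e_2)\le2-q(e_1)+q(e_2),\qquad d_M(e_2,o_6)\le2-q(e_2). \tag{14}$$
The right sides add up to $4$. If $\tau$ vanished on $l_1,l_2,l_3$, each left side would be at least $2$. So every clause has a literal with $\tau\ge2$.

Two complementary literals are separated by an $r$-gap, and hence their $\tau$-values add up to at most $2$. The literals with $\tau\ge2$ can therefore all be made true.

*From a satisfying assignment to (13).* Select a true literal in every clause. Let $M$ have one edge covering each maximal run of gaps that are $o$-gaps, $e$-gaps or selected $l$-gaps. For each selected $l$-gap, add one more edge covering just that gap.

Take $(q(e_1),q(e_2))=(0,0)$, $(2,0)$ or $(2,2)$ according as $l_1$, $l_2$ or $l_3$ is selected. The parities in (13) are correct, and (14) holds with equality. We have $d_M=0$ on pairs of $r$-gaps and on $o_2o_3$ and $o_4o_5$, and $d_M\le2$ on complementary literals. The remaining inequalities follow from $d_M\le4$ and $0\le q\le2$. •

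## 6 Conclusion

The weights $0,1,2$ in the ring theorem count the visits of a closed curve to the gaps of the boundary. In this form the theorem holds for every planar graph in a disc with disjoint interval terminals. Half-integrality on the ring is explained by the absence of odd inner nodes. When such nodes are allowed, quarters may be needed and always suffice.

Two questions remain. We do not know the complexity of deciding whether an instance with integer data has a half-integral solution. Nor do we know whether denominators stay bounded when the intervals lie on two faces and each demand joins two intervals of the same face. A cut can then pass through four gaps, so the inequalities replacing (5) have four unknowns.
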